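# A short convergence proof for the global regularized Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract.** R. Polyak's second global regularized Newton method minimizes a convex, possibly nonsmooth, function by switching between subgradient steps and regularized Newton steps. We give a short, self-contained proof that it converges from any starting point with asymptotic quadratic rate. As in the original theorem, the Hessian is assumed to be Lipschitz and positive definite only in a ball around the minimizer, and the initial parameters must be suitably small or large. We give explicit sufficient bounds for these parameters and correct a misprinted exponent in the error estimate. The proof reduces the Newton phase to a scalar recursion for the norm of the gradient.

## 1. Introduction.

Far from a solution, a Newton step may be undefined or may lead the wrong way. The classical remedies are to shorten the step and to shift the Hessian by a multiple of the identity, as Levenberg [4] and Marquardt [6] did. Nesterov and B. Polyak [8] obtained global complexity bounds by adding a cubic term to the quadratic model.

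Li, Fukushima, Qi and Yamashita [5] tied the shift to the norm of the gradient. They proved local quadratic convergence for smooth convex functions under an error bound condition.

R. Polyak [11] used the gradient norm as the shift and also dispensed with smoothness away from the solution. His main result, Theorem 5 of [11], concerns a method that combines subgradient steps with full and damped regularized Newton steps. It asserts convergence from any starting point, at an asymptotically quadratic rate, provided that the Hessian is Lipschitz and positive definite near the minimizer and the parameters are suitably initialized.

Later papers gave complexity bounds for gradient regularization: see R. Polyak [12], Mishchenko [7], Doikov and Nesterov [2], and Doikov [1]. They do not treat the switching method, and the only proof of its convergence that we know is the one in [11].

That proof has four components: a local convergence theorem, a quoted theorem on the subgradient method, a compactness argument, and an analysis of function values. The last of these expands $f$ along each damped step, controls the remainder, and sums a weighted series of squared step directions.

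Our aim is a simpler proof. Its main tool is the observation that, near the minimizer, a regularized Newton step from $x$ of any length $t\in[0,1]$ ends in the ball

$$\|y-x^*\|\le \|\nabla f(x)\|/m,$$

where $m$ is the local convexity constant. One Taylor estimate then controls the gradient norm after both full and damped steps. The compactness argument and the analysis of function values along Newton steps are no longer needed. We also prove the required fact about the subgradient method, so no convergence theorem is quoted.

Several ingredients are known. For full steps, the Taylor estimate is essentially that of [11] and [7, Lemmas 1 and 2]. B. Polyak and Tremba [10] follow the residual norm through damped steps of the unregularized Newton method in the same way. The subgradient argument is the classical one (see [3], [9], [13]). What we add is the observation above and the resulting treatment of the switching method.

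One correction is necessary. The error bound (52) of [11] is printed with $r^{2^s+1}$, and in that form it is false (Example 2). We prove it with $r^{2^s}$, as in the local theorem from which [11] deduces it.

Section 2 contains the one-step estimates and Section 3 the local theorem. Section 4 treats the global methods and proves the main theorem. Theorems 2–5 carry the same numbers as in [11].

## 2. The regularized Newton step at a point.

Let $f:\mathbf R^n\to\mathbf R$ be convex, with optimal value $f^*$ and a nonempty bounded optimal set $X^*$. The level sets of such a function are compact. Let $g(x)$ be any subgradient at $x$, so that $g(x)=\nabla f(x)$ wherever the gradient exists, and put

$$\lambda(x)=\|g(x)\|.$$

Norms are Euclidean, and $S(x^*,\rho)$ is the closed ball with center $x^*$ and radius $\rho$. Where the Hessian exists, $m(x)$ and $M(x)$ denote its smallest and largest eigenvalues. The regularized Newton direction is

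$$d(x)=-H(x)^{-1}g(x),\qquad H(x)=\nabla^2f(x)+\lambda(x)I. \tag{1}$$

The local assumptions, (16) and (17) in [11], are that $f$ is twice differentiable on $S=S(x^*,\rho_0)$ for some $x^*\in X^*$ and $\rho_0>0$, and that

$$\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|,\qquad x,y\in S, \tag{2}$$

$$mI\preceq\nabla^2f(x)\preceq MI,\qquad x\in S, \tag{3}$$

with $m>0$. They imply $X^*=\{x^*\}$. We write

$$c=(m+0.5L)m^{-2}.$$

**Lemma 1.** *Assume (2) and (3).*

1. *If $\lambda(x)<m\rho_0$, then $x\in S$.*
2. *Let $x\in S$, $\lambda=\lambda(x)\le m\rho_0$, $d=d(x)$ and $0\le t\le1$. Then*

$$\|x+td-x^*\|\le\lambda/m, \tag{4}$$

$$\lambda(x+d)\le c\lambda^2, \tag{5}$$

$$\lambda(x+td)\le\Bigl(1-\frac{tm}{2(m+\lambda)}\Bigr)\lambda\qquad\text{if } tL\le m. \tag{6}$$

*Proof.* 1. Suppose $x\notin S$, and let $u$ be the unit vector pointing from $x^*$ to $x$. Monotonicity of subgradients and (3) give

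$$\lambda(x)\ge(g(x),u)\ge(\nabla f(x^*+\rho_0u),u)\ge m\rho_0 .$$

2. Write $g=g(x)$ and $H=H(x)$. We have $g=G(x-x^*)$, where $G=\int_0^1\nabla^2f(x^*+\tau(x-x^*))\,d\tau\succeq mI$. Hence

$$x+td-x^*=(G^{-1}-tH^{-1})\,g .$$

The symmetric matrices $G^{-1}$ and $tH^{-1}$ both lie between $0$ and $m^{-1}I$. Their difference therefore lies between $-m^{-1}I$ and $m^{-1}I$, which proves (4).

In particular, the segment from $x$ to $x+td$ lies in $S$. By (2), the vector $\nabla f(x+td)$ differs by at most $0.5Lt^2\|d\|^2$ in norm from

$$g+t\nabla^2f(x)d=(1-t)g-t\lambda d,$$

where the equality follows from (1). Moreover $\|d\|\le w:=\lambda/(m+\lambda)$, and $\lambda w=\lambda-mw$. Thus

$$\lambda(x+td)\le(1-t)\lambda+t\lambda w+0.5Lt^2w^2=\lambda-tmw+0.5Lt^2w^2 .$$

For $t=1$, the middle expression is at most $c\lambda^2$, because $w\le\lambda/m$. For $tL\le m$, the last expression is at most $\lambda-0.5\,tmw$, because $w<1$. These are (5) and (6). □

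## 3. The local method.

**Theorem 2.** *Assume (2) and (3). Let $x^0\in S$ satisfy*

$$0<r=c\lambda(x^0)<1,\qquad \rho=\frac{mr}{m+0.5L}\le\rho_0 .$$

*Then the iterates $x^{s+1}=x^s+d(x^s)$ stay in $S(x^*,\rho)$, and*

$$\|x^s-x^*\|\le\frac{m}{m+0.5L}\,r^{2^s},\qquad s\ge0. \tag{7}$$

*Proof.* Note that $\rho=\lambda(x^0)/m$. Suppose that $x^s\in S$ and $c\lambda(x^s)\le r^{2^s}$, as is the case for $s=0$. Then $\lambda(x^s)\le\lambda(x^0)\le m\rho_0$, so (4) and (5) give $x^{s+1}\in S$ and $c\lambda(x^{s+1})\le r^{2^{s+1}}$. By induction this holds for all $s$. Now (4) with $t=0$ gives $\|x^s-x^*\|\le r^{2^s}/(cm)\le\rho$, which is (7). □

## 4. The global methods.

We begin with two results that do not assume (2) and (3). The first concerns smooth functions and is not used in the main theorem. Its proof is the descent argument of [11], shortened, with a check that the step stays in the level set.

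**Theorem 3.** *Let $f\in C^2$ be convex with $X^*$ nonempty and bounded. Let $L_0>0$ be an upper bound for $\|\nabla^2f\|$ on $\Omega=\{x:f(x)\le f(x^0)\}$, and let*

$$x^{s+1}=x^s+t(x^s)d(x^s),\qquad t(x)=(m(x)+\lambda(x))/L_0 .$$

*Then either some $x^s$ is optimal, or $\lambda(x^s)\to0$, $f(x^s)\to f^*$ and $\operatorname{dist}(x^s,X^*)\to0$.*

*Proof.* Fix $x\in\Omega\setminus X^*$ and omit the argument $x$. Put $\psi(\tau)=f(x+\tau d)$ and $a=-\psi'(0)=(Hd,d)\ge tL_0\|d\|^2>0$. Let $T>0$ be the largest $\tau$ with $x+\tau d\in\Omega$. On $[0,T]$ we have $\psi''\le a/t$, so

$$\psi(\tau)\le\psi(0)-a\tau\Bigl(1-\frac{\tau}{2t}\Bigr).$$

Since $\psi(T)=f(x^0)\ge\psi(0)$, this forces $T\ge2t$. Take $\tau=t$ and use $t\ge\lambda/L_0$ and $a=(H^{-1}g,g)\ge\lambda^2/(L_0+\lambda)$. We obtain

$$f(x)-f(x+td)\ge\frac{\lambda^3}{2L_0(L_0+\lambda)} .$$

So the iterates stay in $\Omega$. The decreases are summable, hence $\lambda(x^s)\to0$. Every limit point is therefore optimal, and the remaining claims follow from the compactness of $\Omega$. □

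Without a Hessian, the matrix $H(x)$ is replaced by $\lambda(x)I$. This gives the subgradient steps

$$x^{s+1}=x^s-t_s\frac{g(x^s)}{\lambda(x^s)},\qquad t_s>0,\quad t_s\to0,\quad\sum_s t_s=\infty. \tag{8}$$

The next theorem is classical ([3], [9], [13]) and is quoted without proof in [11].

**Theorem 4.** *Let $f$ be convex with $X^*$ nonempty and bounded. Then either some iterate of (8) is optimal, or $D_s=\operatorname{dist}(x^s,X^*)\to0$ and $f(x^s)\to f^*$.*

*Proof.* Fix $\varepsilon>0$. Let $\varphi>f^*$ be the minimum of $f$ over the compact set of points at distance $\varepsilon$ from $X^*$. By convexity, $f\ge\varphi$ at all larger distances too. Choose $\delta\in(0,\varepsilon)$ such that $f<\varphi$ within distance $\delta$ of $X^*$. Consider only indices $s$ so large that $t_s\le\delta$.

Suppose $D_s\ge\varepsilon$. Let $p\in X^*$ be nearest to $x^s$, and let $u=g(x^s)/\lambda(x^s)$. Since $f(p+\delta u)<f(x^s)$, the subgradient inequality gives $(u,x^s-p)>\delta$. Hence

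$$D_{s+1}^2\le\|x^s-t_su-p\|^2\le D_s^2-2\delta t_s+t_s^2\le D_s^2-\delta t_s .$$

As $\sum t_s=\infty$, this cannot go on forever, so $D_s<\varepsilon$ for some $s$. From then on $D_s<2\varepsilon$, because $D_s$ can grow only when it is below $\varepsilon$, and then by at most $t_s$. Thus $D_s\to0$, and $f(x^s)\to f^*$ by continuity. □

We now recall the second global method of [11], with its nine steps grouped into three. We set the accuracy to zero, since a positive accuracy only ends the same run earlier.

**The second global regularized Newton method**

*Initialization.* Choose $x^0$, step lengths $t_s$ as in (8), and numbers $0<\kappa<1$ and $0<\underline m<1<\overline M$. Set $x:=x^0$, $l:=0$, $m_0:=\underline m$, $M_0:=\overline M$ and $\kappa_0:=\underline m\kappa$.

*Step 1 (test).* If $g(x)=0$, stop. If $\lambda(x)\le\kappa_0$ and $\nabla^2f(x)$ exists with $m(x)\ge m_0$ and $M(x)\le M_0$, go to step 3.

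*Step 2 (subgradient steps).* Starting from $x$, make steps (8) with the next unused lengths $t_s$ until a point with value below $f(x)$ is found. Take it as the new $x$ and go to step 1.

*Step 3 (Newton step).* If $\lambda(x+d(x))\le\lambda(x)^{3/2}$, make the *full step* $x:=x+d(x)$. Otherwise make the *damped step* $x:=x+td(x)$ with $t=m_0/(2M_0)$, and then set $l:=l+1$, $m_0:=\underline m\,l^{-0.1}$ and $M_0:=\overline M\,l^{0.1}$. Go to step 1.

Let $\{x^s\}$ list all the iterates, including those inside step 2.

The initialization in [11] takes $\kappa$ and $\underline m$ small enough and $\overline M$ large enough, without giving thresholds. The following bounds suffice:

$$\underline m\le m,\qquad\overline M\ge M,\qquad\kappa_0<m\rho_0. \tag{9}$$

They do not involve $L$. Given the first, the third holds whenever $\kappa<\rho_0$. It plays the part of condition (50) in [11], which makes a small gradient imply $x\in S$.

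**Theorem 5.** *Let $f:\mathbf R^n\to\mathbf R$ be convex and satisfy (2) and (3), and let the parameters satisfy (9). From any $x^0$, either the second global method stops at $x^*$, or there is an index $s_0$ such that*

$$0<r=(m+0.5L)m^{-2}\|\nabla f(x^{s_0})\|<1,\qquad\rho=\frac{mr}{m+0.5L}<\rho_0,$$

*and for all $s\ge0$*

$$x^{s_0+s}\in S(x^*,\rho),\qquad\|x^{s_0+s}-x^*\|\le\frac{m}{m+0.5L}\,r^{2^s}. \tag{10}$$

*Proof.* Suppose the method never stops. Then no iterate equals $x^*$, since such an iterate would be sent to step 1. At all times $m_0\le m$ and $M_0\ge M$. By the first part of Lemma 1, a point therefore passes the test exactly when $\lambda(x)\le\kappa_0$, and the second part of the lemma applies at every such point.

1. *Step 3 occurs infinitely often.* Otherwise the iterates eventually follow (8), and they converge to $x^*$ by Theorem 4. Their values tend to $f^*$, so every execution of step 2 ends and infinitely many iterates are tested. Since $\lambda(x^s)\to0$, one of them passes, which is a contradiction.

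2. *Only finitely many steps are damped.* By (5), a damped step from $x$ requires $c\lambda(x)^2>\lambda(x)^{3/2}$, that is,

$$\lambda(x)>c^{-2}. \tag{11}$$

Suppose there are infinitely many damped steps. After the first, their lengths are $0.5\,\underline m\,\overline M^{-1}l^{-0.2}$ for $l=1,2,\dots$. These tend to zero and have an infinite sum. Follow the run from a damped step whose length, like all later ones, satisfies $tL\le m$. While $\lambda\le\kappa_0<1$, a full step does not increase $\lambda$, and by (6) a damped step multiplies it by at most $1-tm/(2m+2)$. So every later point passes the test, and $\lambda\to0$ because the damped lengths have an infinite sum. This contradicts (11).

3. *Conclusion.* Take an execution of step 3 that no damped step follows and that is itself full. It gives $\lambda(x+d(x))\le\lambda(x)^{3/2}\le\kappa_0$, so the next step is again a full step, and so on. Since $\kappa_0<1$, we get $\lambda(x^s)\to0$. Choose $s_0$ in this final stretch with $c\lambda(x^{s_0})<1$. Then $\rho=\lambda(x^{s_0})/m<\rho_0$, and Theorem 2 gives (10). □

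The proof in [11] can be read as resetting $\kappa_0:=m_0\kappa$ after every damped step, although the listed algorithm does not do so. Theorem 5 holds for that version too. Parts 1 and 3 are unchanged. Part 2 ends at (11), because infinitely many damped steps would drive $\kappa_0$ below $c^{-2}$.

**Example 1.** Some restriction on $\underline m$ and $\overline M$ is necessary. Let $f(x)=ax^2/2$ on $\mathbf R$, with $0<a<\underline m$ or $a>\overline M$. The test is never passed, so $m_0$ and $M_0$ are never adjusted. With $t_s=1/(s+1)$ and $x^0$ irrational, the method never stops. Its step lengths have an infinite sum, which is incompatible with (10).

**Example 2.** The factor $r^{2^s}$ in (10) cannot be replaced by the printed $r^{2^s+1}$. For $f(x)=x^2/2$ and $m=1$ we have $r=(1+0.5L)|x^{s_0}|$. At $s=0$ the printed bound would read $|x^{s_0}|\le r|x^{s_0}|$, which is impossible for $0<r<1$. The printed bound does hold for the next iterate $x^{s_0+s+1}$, by (10) and the inequality $2^{s+1}\ge2^s+1$.

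## 5. Concluding remarks.

The proof of Theorem 5 separates the roles of the three kinds of steps. Subgradient steps bring the gradient norm below $\kappa_0$. Damped steps, once they are short enough, keep it there and reduce it. Full steps then square it, up to the factor $c$.

If $\kappa$ is so small that also $\kappa_0\le c^{-2}$, then (11) rules out damping altogether, and neither (6) nor the rest of part 2 is needed. For a sufficiently small $\kappa$, the theorem thus rests on (4), (5) and the subgradient argument. The few extra lines show that the damping rule adapts to an unknown Lipschitz constant $L$.

Estimate (4) also supplies a step that is missing from the local proof in [11]. There the Taylor bound is applied before the new point is known to lie in the ball where (2) holds.

Like the original, Theorem 5 gives no bound on $s_0$. We make no claim about the method when $\kappa_0\ge m\rho_0$.
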